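\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[authoryear,round]{natbib}
\usepackage[margin=1.1in]{geometry}
\usepackage{hyperref}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ii}{\imath}
\newcommand{\tOne}[1]{\widetilde{#1}}
\newcommand{\tTwo}[1]{\widetilde{\widetilde{#1}}}
\DeclareMathOperator{\adj}{adj}
\DeclareMathOperator{\rank}{rank}

\theoremstyle{plain}
\newtheorem{assumption}{Assumption}
\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\title{\bf Identifying Correlated Random Coefficient Distributions
from a Single Factorization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
We study the linear panel model of Botosaru and Powell (2026), in which one
block of random coefficients may depend on the regressors and a second block
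is independent of them. Their main theorem identifies the distributions of
both blocks in regular and irregular designs. We give a short proof of that
theorem. The conditional characteristic function of the outcome is a product
of two factors, and the two conclusions follow by evaluating this product at
two frequencies. One calculation serves both designs.

We also examine the continuity assumption on stayers. It cannot be weakened to
the existence of a limit among near-stayers, because identification then
fails. A finite-mean condition on the correlated coefficients can take its
place.
\end{abstract}

\section{Introduction}
\label{sec:intro}

Units in a panel often respond differently to the same regressor, and their
responses may be related to the regressor values at which they are observed.
The correlated random coefficient (CRC) model \citep{Chamberlain1982} allows
for both features. With $T$ effective periods and $p$ correlated coefficients,
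the mean coefficient is identified in the \emph{regular} design $T>p$
\citep{Chamberlain1992} and, with the help of \emph{stayers}, in the
\emph{irregular} design $T=p$ \citep{GrahamPowell2012}. \citet{BP2026},
henceforth BP, go beyond the mean. Their Theorem~1 identifies the density of
the coefficients in both designs and leaves the serial dependence of the errors
unrestricted. This paper gives a simpler proof of that theorem.

The outcome of unit $i$ is
\begin{equation}
\label{eq:model}
Y_i=X_i\beta_i+W_iD_i,\qquad
Y_i\in\R^T,\quad X_i\in\R^{T\times p},\quad W_i\in\R^{T\times d},
\end{equation}
where $(Y_i,X_i,W_i)$ is observed, $\beta_i$ may depend on the regressors in
any way, and $D_i$ is independent of $(\beta_i,X_i,W_i)$.

The proof rests on one identity, valid at every frequency $a\in\R^T$:
\begin{equation}
\label{eq:key}
\varphi_{Y\mid X,W}(a\mid x,w)
=\varphi_{\beta\mid X,W}(x'a\mid x,w)\;\varphi_D(w'a).
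\end{equation}
Where $x'a=0$, the first factor equals one and the data reveal the second.
Where $x'a=u$, dividing by the second factor reveals the first at $u$.

BP begin by transforming \eqref{eq:model} in three ways: by the adjugate of
$X_i$, by an annihilator, and by a left inverse. They then compute
characteristic functions in each transformed system, with a new appeal to
independence each time. We use independence once, before any transformation,
and a transformation only selects a value of $a$ in \eqref{eq:key}. The formula
for $\varphi_D$ then reduces to the observation that a function is constant on
the conditioning event. Neither the design nor the way the event is averaged
over matters for this observation, so the regular and irregular calculations
become one.

In the irregular design, the theorem conditions on an event of probability
zero. We give this event the meaning it has in BP's proof, where the
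determinant of $X_i$ is exactly zero on it. BP also describe the conditioning
as shorthand for a limit. The two descriptions agree wherever their continuity
assumption applies. Two examples show that, if the limit is instead adopted as
the definition, the statement is false.

The closest earlier work, apart from BP, is \citet{ArellanoBonhomme2012}. The
factorization \eqref{eq:key} and deconvolution through a left inverse are
standard, and are used there in regular designs with ARMA-type errors.
\citet{Evdokimov2010} learns the error distribution of a nonparametric panel
model from units whose covariates do not change, and then deconvolves. The
adjugate transformation comes from \citet{GrahamPowell2012}. Recovering a
characteristic function line by line goes back to \citet{CramerWold1936} and
underlies the cross-sectional analysis of \citet{HKM2010}. The theorem and its
two-step strategy are BP's. What we add is the derivation of both steps, in
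both designs, from \eqref{eq:key}, together with the examples and
Corollary~\ref{cor:mean}. The corollary is a distributional counterpart of the
near-stayer arguments for means in \citet{GrahamPowell2012} and
\citet{ChenJinRen2026}.

Section~\ref{sec:model} sets up the model. Section~\ref{sec:identification}
states the theorem and gives the examples, and Section~\ref{sec:conclusion}
concludes. The proof of the theorem, in Appendix~\ref{app:thm}, does not use
the remarks, the examples, or the corollary.

\subsubsection*{Notation}

We write $\ii=\sqrt{-1}$ and $\varphi_Z(s)=\E[e^{\ii s'Z}]$, with the analogous
notation for conditional characteristic functions. The unit sphere in $\R^d$ is
$\mathbb S^{d-1}$. A quantity is \emph{identified}, or \emph{known}, if it is
the same under all latent distributions that satisfy the assumptions and
generate the same distribution of $(Y_i,X_i,W_i)$.

We use the Fourier inversion theorem in the following form
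\citep[Section~9.5]{Dudley2002}: a distribution on $\R^p$ with integrable
characteristic function $\varphi$ has the continuous, nonnegative density
$b\mapsto(2\pi)^{-p}\int e^{-\ii u'b}\varphi(u)\,du$.

\section{Model}
\label{sec:model}

We work with \eqref{eq:model} for $T\ge p$. The vector $D_i$ contains the
uncorrelated coefficients and the time-varying errors. Assumptions are numbered
as in BP.

\begin{assumption}
\label{a:indep}
(i) $\beta_i$ has a Lebesgue density $f_\beta$ on $\R^p$.
(ii) $D_i$ has distribution $F_D$ and is independent of $(\beta_i,X_i,W_i)$.
\end{assumption}

Let $F_{\beta\mid X,W}$ be a regular conditional distribution of $\beta_i$.
Part~(ii) says that the conditional distribution of $(\beta_i,D_i)$ given
$(X_i,W_i)=(x,w)$ is the product
\begin{equation}
\label{eq:product}
F_{\beta\mid X,W}(\cdot\mid x,w)\otimes F_D .
\end{equation}
We use this version at every $(x,w)$.

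Conditioning on an event $G$ defined by the regressors has its usual meaning
\citep[see][]{ChangPollard1997}: $\E[\,\cdot\mid G]$ is the average of
$\E[\,\cdot\mid X_i=x,W_i=w]$ under a conditional distribution of the
regressors that gives $G$ probability one.

\section{Identification}
\label{sec:identification}

The two frequencies at which we evaluate \eqref{eq:key} are built from
measurable matrices $\tau_1(x)\in\R^{T\times T}$ and
$\tau_2(x)\in\R^{p\times T}$ and a known measurable vector $\mu(x,w)\in\R^T$.
In the regular design, $\tau_1(x)$ is any matrix with $\tau_1(x)x=0$. In the
irregular design, $\tau_1(x)=\adj(x)$, so that $\tau_1(x)x=\det(x)I_p$. In
both, $\tau_2(x)x=I_p$ whenever $\rank(x)=p$. Put $\mu_i=\mu(X_i,W_i)$ and
\[
\tOne Y_i=\tau_1(X_i)Y_i,\quad
\lambda_i=W_i'\tau_1(X_i)'\mu_i,\quad
\tTwo Y_i=\tau_2(X_i)Y_i,\quad
\tTwo W_i=\tau_2(X_i)W_i .
\]
For $\lambda\in\R^d$, define
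\[
G_\lambda=\{\tau_1(X_i)X_i=0,\ \lambda_i=\lambda\}.
\]
This event is $\{\lambda_i=\lambda\}$ in the regular design and
$\{\lambda_i=\lambda,\ \det(X_i)=0\}$ in the irregular design. Let $\nu$ be the
distribution of $\lambda_i$ given $\tau_1(X_i)X_i=0$, and let $\mathcal L$ be
its support.

\subsection{Identification of \texorpdfstring{$f_\beta$ and $\varphi_D$}{the two distributions}}

\begin{assumption}
\label{a:nonzero}
$\varphi_D$ has no zeros in $\R^d$.
\end{assumption}

\begin{assumption}
\label{a:directions}
$\nu(\{0\})=0$. If $d\ge2$, the direction $\lambda/\|\lambda\|$ has support
$\mathbb S^{d-1}$ under $\nu$.
\end{assumption}

\begin{assumption}
\label{a:integrable}
The function
$u\mapsto\varphi_{\tTwo Y\mid X,W}(u\mid x,w)\big/
\varphi_{\tTwo WD\mid X,W}(u\mid x,w)$
belongs to $L^1(\R^p)$ for almost every regressor value $(x,w)$.
\end{assumption}

\begin{assumption}
\label{a:stayers}
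(i) If $T=p$, then $\det(X_i)$ has a Lebesgue density that is continuous and
positive near zero. In addition, there is a set $\Lambda\subseteq\R^d$, with
closure containing $\mathcal L$, such that for each $\lambda\in\Lambda$ and
each bounded continuous $h:\R\to\R$,
\begin{equation}
\label{eq:map}
\delta\longmapsto
\E\bigl[h(\mu_i'\tOne Y_i)\bigm|\lambda_i=\lambda,\ \det(X_i)=\delta\bigr]
\end{equation}
is well defined and continuous near zero.

(ii) If $T>p$, then $\rank(X_i)=p$ almost surely.
\end{assumption}

BP take $\Lambda$ to be dense in $\R^d\setminus\{0\}$, which is a special case.
Like $\mu$, the set $\Lambda$ is part of the specification. ``Well defined''
includes that the values of \eqref{eq:map} at $\delta\neq0$ are fixed by the
distribution of the data, for instance as limits of local averages. By
continuity, the value at $\delta=0$ is then known as well.

A conditional distribution on $G_\lambda$ exists for $\nu$-almost every
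$\lambda$ in the regular design, and for $\lambda\in\Lambda$ in the irregular
design. At any point of $\mathcal L$ where there is none,
$\E[\,\cdot\mid G_\lambda]$ denotes the continuous extension in $\lambda$.

\begin{thm}[\citealp{BP2026}]
\label{thm:main}
Let \eqref{eq:model} hold with $T\ge p$. Under
Assumptions~\ref{a:indep}--\ref{a:stayers}, the density of $\beta_i$ is point
identified, and a version of it is
\begin{equation}
\label{eq:fbeta}
f_\beta(b)=\frac1{(2\pi)^p}\,
\E\left[\int_{\R^p}e^{-\ii u'b}\,
\frac{\varphi_{\tTwo Y\mid X,W}(u\mid X_i,W_i)}
     {\varphi_{\tTwo WD\mid X,W}(u\mid X_i,W_i)}\,du\right],
\qquad b\in\R^p,
\end{equation}
where
\begin{equation}
\label{eq:numden}
\begin{aligned}
\varphi_{\tTwo Y\mid X,W}(u\mid x,w)
 &=\varphi_{Y\mid X,W}\bigl(\tau_2(x)'u\mid x,w\bigr),\\
\varphi_{\tTwo WD\mid X,W}(u\mid x,w)
 &=\varphi_D\bigl(w'\tau_2(x)'u\bigr).
\end{aligned}
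\end{equation}
The function $\varphi_D$ is also point identified, and in both designs
\begin{equation}
\label{eq:phiD}
\varphi_D(v\lambda)
=\E\bigl[\exp(\ii v\,\mu_i'\tOne Y_i)\bigm|G_\lambda\bigr],
\qquad v\in\R,\quad\lambda\in\mathcal L .
\end{equation}
\end{thm}

\begin{proof}
See Appendix~\ref{app:thm}.
\end{proof}

\begin{remark}[What the proof uses]
Besides the product form \eqref{eq:product}, the argument needs the continuity
of characteristic functions and Fourier inversion. The latter is part of the
statement: when $D_i=0$ and $\beta_i$ is independent of the regressors,
\eqref{eq:fbeta} is the inversion formula. Assumption~\ref{a:indep}(i) is never
used, since the proof constructs a density.
\end{remark}

\begin{remark}[The limit form]
\label{rem:limit}
Let $T=p$. For $\lambda\in\Lambda$, Assumption~\ref{a:stayers}(i) turns
\eqref{eq:phiD} into
\begin{equation}
\label{eq:limit}
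\varphi_D(v\lambda)=\lim_{\delta\to0}
\E\bigl[\exp(\ii v\,\mu_i'\tOne Y_i)\bigm|
\lambda_i=\lambda,\ \det(X_i)=\delta\bigr],\qquad v\in\R .
\end{equation}
Conversely, suppose that \eqref{eq:limit} holds at some $\lambda$. Pointwise
convergence of characteristic functions to a characteristic function implies
weak convergence \citep[L\'evy's theorem;][Section~9.8]{Dudley2002}. Hence
\eqref{eq:map} tends to $\E[h(\lambda'D_i)]$, which is its value on
$G_\lambda$. Continuity of \eqref{eq:map} at zero is therefore necessary for
\eqref{eq:limit}, and nothing is lost by reading
Assumption~\ref{a:stayers}(i) as we do.
\end{remark}

A moment condition can replace the continuity of \eqref{eq:map}. The resulting
formula conditions the outcome only on the events
$A_\varepsilon=\{|\det(X_i)|\le\varepsilon\}$, which have positive probability.

\begin{cor}
\label{cor:mean}
Let $T=p$, and keep Assumptions~\ref{a:indep}--\ref{a:integrable} and the first
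sentence of Assumption~\ref{a:stayers}(i). Suppose that
$\E|\mu_i'\beta_i|<\infty$ and that $\nu$ is the weak limit, as
$\varepsilon\downarrow0$, of the distribution of $\lambda_i$ given
$A_\varepsilon$. Then, for $v\in\R$ and bounded continuous $g:\R^d\to\R$,
\begin{equation}
\label{eq:window}
\lim_{\varepsilon\downarrow0}
\E\bigl[g(\lambda_i)\exp(\ii v\,\mu_i'\tOne Y_i)\bigm|A_\varepsilon\bigr]
=\int g(\lambda)\,\varphi_D(v\lambda)\,\nu(d\lambda).
\end{equation}
Both $\varphi_D$ and $f_\beta$ are point identified, and
\eqref{eq:fbeta}--\eqref{eq:numden} hold.
\end{cor}

\begin{proof}
See Appendix~\ref{app:cor}.
\end{proof}

\subsection{Examples}
\label{sec:examples}

Both examples have $T=p=d=1$ and $\mu_i=1$, so that $\tOne Y_i=Y_i$ and
$\lambda_i=W_i$. The variables $X_i,W_i,\gamma_i,\eta_i$ are independent
standard normal.

\begin{example}[Existence of a limit is not enough]
\label{ex:cauchy}
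For $s\in(0,1)$, let
\[
\beta_i=\sqrt s\,\frac{W_i\gamma_i}{X_i},\qquad D_i=\sqrt{1-s}\,\eta_i .
\]
The conditional distribution of $\beta_i$ is almost surely a nondegenerate
normal. Assumptions~\ref{a:indep}--\ref{a:integrable} hold, as does the density
condition in Assumption~\ref{a:stayers}(i). Given the regressors,
\[
Y_i=W_i\bigl(\sqrt s\,\gamma_i+\sqrt{1-s}\,\eta_i\bigr)\sim\mathcal N(0,W_i^2)
\]
for every $s$. The map \eqref{eq:map} is thus constant on $\delta\neq0$, and it
would be continuous if its value at zero were defined as the limit. Yet the
distributions of $\beta_i$ and $D_i$ change with $s$, while that of the data
does not, so neither is identified.

Theorem~\ref{thm:main} excludes this example. On $G_\lambda$ the outcome is
$\mathcal N(0,(1-s)\lambda^2)$, so \eqref{eq:map} jumps at zero for some $h$
whenever $\lambda\ne0$. Since $\E|\beta_i|^r<\infty$ for all $r\in(0,1)$, the
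first moment in Corollary~\ref{cor:mean} cannot be replaced by one of lower
order.
\end{example}

\begin{example}[The limit form can fail outside $\Lambda$]
\label{ex:outside}
Let $D_i=\eta_i$. Set $\beta_i=\gamma_i/X_i$ if $|W_i-1|<|X_i|$, and
$\beta_i=\gamma_i$ otherwise. For $|\delta|<|\lambda-1|$, the outcome given
$(W_i,X_i)=(\lambda,\delta)$ is $\mathcal N(0,\delta^2+\lambda^2)$. All five
assumptions therefore hold with $\Lambda=\R\setminus\{0,1\}$. At the support
point $\lambda=1$, however, the outcome is $\mathcal N(0,2)$ for every
$\delta\neq0$. The limit in \eqref{eq:limit} is $e^{-v^2}$, whereas
$\varphi_D(v)=e^{-v^2/2}$. So \eqref{eq:phiD} holds on all of $\mathcal L$, but
its limit form does not.
\end{example}

\section{Conclusion}
\label{sec:conclusion}

BP's identification theorem follows from evaluating one factorization at two
frequencies. A frequency orthogonal to the columns of $X_i$ isolates $D_i$, and
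a frequency supplied by a left inverse of $X_i$ then yields $\beta_i$. The two
designs share this calculation. They differ in whether frequencies of the first
kind are available for all units or only for stayers. In the latter case, a
continuity or moment condition is needed to link stayers to the observed units
near them.

\appendix

\section{Proofs}

\subsection{Proof of Theorem~\ref{thm:main}}
\label{app:thm}

Given $(X_i,W_i)=(x,w)$, we have $a'Y_i=(x'a)'\beta_i+(w'a)'D_i$. Integrating
$e^{\ii a'Y_i}$ against the product measure \eqref{eq:product} gives
\eqref{eq:key} for all $a$, $x$ and $w$.

\medskip
\noindent\emph{Step 1. Take $a=v\,\tau_1(x)'\mu(x,w)$.}
Then $a'Y_i=v\mu_i'\tOne Y_i$. On $G_\lambda$ we have $x'a=0$ and
$w'a=v\lambda$, so \eqref{eq:key} equals the constant $\varphi_D(v\lambda)$.
Averaging this constant gives \eqref{eq:phiD}, which extends to all of
$\mathcal L$ because $\varphi_D$ is continuous.

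It follows that $\varphi_D(v\lambda)$ is known for $v\in\R$ and
$\lambda\in\Lambda$. For $T=p$ this is Assumption~\ref{a:stayers}(i). For $T>p$
take $\Lambda=\mathcal L$, since a conditional expectation has at most one
continuous version on the support. By continuity, $\varphi_D$ is known on the
closure of $\{v\lambda:v\in\R,\ \lambda\in\Lambda\}$. This closed set is a
union of lines through the origin and contains $\mathcal L$. By
Assumption~\ref{a:directions} it contains the unit sphere, and so equals
$\R^d$.

\medskip
\noindent\emph{Step 2. Take $a=\tau_2(x)'u$,} which is defined for almost every
$x$ by Assumption~\ref{a:stayers}. Then $u'\tTwo Y_i=a'Y_i$ and
$u'\tTwo W_iD_i=(w'a)'D_i$, which gives \eqref{eq:numden}. Since $x'a=u$,
dividing \eqref{eq:key} by $\varphi_D(w'a)\neq0$
(Assumption~\ref{a:nonzero}) shows that the ratio in \eqref{eq:fbeta} is
$\varphi_{\beta\mid X,W}(u\mid x,w)$. By Assumption~\ref{a:integrable} and
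Fourier inversion, $(2\pi)^{-p}$ times the inner integral is a conditional
density of $\beta_i$. By Tonelli's theorem its expectation is a density of
$\beta_i$, which is \eqref{eq:fbeta}. The numerator of the ratio is observed
and the denominator is known from Step~1, so $f_\beta$ is identified.\qed

\subsection{Proof of Corollary~\ref{cor:mean}}
\label{app:cor}

We have $\mu_i'\tOne Y_i=\det(X_i)\,\mu_i'\beta_i+\lambda_i'D_i$ and
$|e^{\ii t}-1|\le|t|$. Replacing $\mu_i'\tOne Y_i$ by $\lambda_i'D_i$ therefore
changes the expectation in \eqref{eq:window} by at most
\[
\|g\|_\infty\,|v|\;\frac{\varepsilon}{\Pr(A_\varepsilon)}\;
\E\bigl[|\mu_i'\beta_i|\,\mathbf 1_{A_\varepsilon}\bigr].
\]
The fraction stays bounded because the density of $\det(X_i)$ is continuous and
positive at zero. The last factor tends to zero by dominated convergence. After
the replacement, independence turns the expectation into
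$\E[g(\lambda_i)\varphi_D(v\lambda_i)\mid A_\varepsilon]$, and weak convergence
gives \eqref{eq:window}.

Integrals of bounded continuous functions determine a finite complex measure.
Hence $\nu$ (take $v=0$) and $\varphi_D(v\lambda)\,\nu(d\lambda)$ are known.
So $\varphi_D(v\lambda)$ is known for $\nu$-almost every $\lambda$, and by
continuity for every $\lambda\in\mathcal L$. The remainder of the proof of
Theorem~\ref{thm:main} applies with $\Lambda=\mathcal L$.\qed

\end{document}
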